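# How Much Data Does a Single Remaining Privacy Budget Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

Once part of a privacy cap has been spent, the requests that still fit need not be described by any one remaining budget. We determine what is lost by issuing one anyway. The *overhead* of a remaining budget is the worst-case factor, over statistical tasks, by which the sample for the next release must grow, under add/remove adjacency and Poisson sample sizes. We find the least overhead for every spent–cap pair. Whenever it is finite, it is attained by subsampling the supremum of the feasible requests.

An exact criterion gives each spend's worst overhead over all caps. This value is either 1 or at least 2. It is at most $m$ for a spend with $m\ge1$ finite privacy-loss values, and infinite if the finite loss has a non-atomic part. Yet whenever a $(0,\eta)$-DP request still fits, the least overhead is at most $\log(1/\eta)+5$, which is optimal up to the additive constant. For an $(\varepsilon,\delta)$ cap with fixed $\varepsilon>0$ and $\delta\to0$, the worst case over $(\varepsilon,\delta/2)$-DP spends is $(1+o(1))\log(1/\delta)/\log\log(1/\delta)$. If a fixed Gaussian spend leaves only $\eta\to0$ of the cap's $\delta$, the least overhead is $(1+o(1))\sqrt{\tfrac12\log(1/\eta)}$, while every safe $(\varepsilon',\delta')$ budget pays $\Omega(\eta^{-1/4})$.

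## 1 Introduction

A curator has made releases with privacy bound $C$ and has promised a total bound $B$. *Direct admission* accepts a further request $R$ if the composition of $C$ and $R$ stays below $B$. It is more convenient to give the analyst one remaining budget, or *residual*, and accept everything below it.

Anonymous (2026) asks when a residual can be *universal*, meaning that it reproduces direct admission exactly. That paper proves that such a residual exists at every cap if and only if the spend has at most one finite privacy-loss value. Randomized response, Laplace noise and Gaussian noise all fail this condition.

This does not tell the curator whether the failure matters. The model-selection illustration in that paper gains about 0.02 percentage points from direct admission. Moreover, an analyst whose request is refused may reach the same goal with another mechanism. Three questions therefore remain. How much can a single residual cost an analyst who is free to redesign the release? Which residual should be issued? Is some residual always nearly as good as direct admission?

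We answer them for one further release, measuring cost by worst-case sample complexity under add/remove adjacency and Poisson sample sizes. The cap is never relaxed.

Theorem 1 identifies the optimal residual. Take the least experiment dominating all feasible requests, and subsample it just enough to fit. No other safe residual has smaller overhead, whatever mechanism the analyst uses. Up to an absolute constant, the loss already appears in the tasks of naming one element inside or outside the support of a distribution (Proposition 2).

Theorem 3 determines the worst overhead of an arbitrary spend. The existence classification of Anonymous (2026) is its case of overhead one. Every other spend has worst overhead at least two, and Gaussian and Laplace spends have unbounded overhead.

Theorem 4 gives the positive answer. For every spend and cap that leave room for a $(0,\eta)$-DP request, one residual serves all feasible requests with $\log(1/\eta)+5$ times the data. It also gives a matching lower bound and the sharp rate for approximate-DP caps. Theorem 7 treats smooth symmetric spends that nearly exhaust such a cap. There the optimal residual replaces the polynomial overhead of every $(\varepsilon',\delta')$ budget by the square root of a logarithm.

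## 2 Related Work

The feasible set, universal residuals and their existence classification are due to Anonymous (2026). Regehr et al. (2026) develop residue filters and relate their completeness to the preservation of suprema. Their Gaussian residue filter is asymptotically optimal, in an average-case sense, for streams of small pure-DP queries. They also bound how far the privacy parameters degrade when direct admission is used adaptively. Tran et al. (2026) independently show that this adaptive use can violate the cap. We keep the cap exact, optimize over all residuals, and measure the data needed to serve arbitrary requests.

One approximate completeness statement follows from earlier work. Chen et al. (2026) prove that $\rho$-concentrated DP implies $\sqrt{8\rho}$-Gaussian DP. When both spend and cap are Gaussian, additivity of Rényi divergences then places every feasible request within a constant factor of the subtracted Gaussian parameter. That argument depends on the Gaussian form of both experiments.

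Amplification by subsampling is well understood (Balle et al., 2018; Dong et al., 2022; Zhu et al., 2022). Its use with Poisson sample sizes to preserve accuracy appears in Raskhodnikova et al. (2021). The upper bound in Theorem 1 applies these ideas, while the lower bound must cover all mechanisms. Comparing privacy notions across all statistical tasks follows Bun et al. (2023) and Blanc et al. (2025), who prove equivalences up to polynomial factors.

Our hard task uses many independent membership bits, as in one-run auditing (Steinke et al., 2023). The count-dependent marking in Proposition 2 adapts private partition selection (Desfontaines et al., 2022; Harrison & Manurangsi, 2026). Asking when a dilated envelope returns to a convex set is analogous to the comparison of Orlicz and Marcinkiewicz spaces (Lorentz, 1961). The envelope in Section 7 is a localized form of the mean–variance bound of Scarf (1958).

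## 3 Feasible Requests and Sample Overhead

An experiment $E=(P,Q)$ consists of two probability laws on one standard Borel space. Its profile is $h_E(x)=\int(dP-x\,dQ)_+$ for $x>0$. We write $\otimes$ for independent composition and $E\preceq E'$ if $E$ is a post-processing of $E'$. We use two known facts:

- $E\preceq E'$ if and only if $h_E\le h_{E'}$ everywhere (Blackwell, 1953).
- The pointwise supremum of the profiles of a nonempty family $\mathcal A$ is the profile of an experiment $\bigvee\mathcal A$ (Zhu et al., 2022; Regehr et al., 2026).

Let $B_{\varepsilon,\delta}$ be the greatest $(\varepsilon,\delta)$-DP experiment (Kairouz et al., 2015), and let $G_\mu=(N(\mu,1),N(0,1))$. Logarithms are natural and $\inf\varnothing=\infty$.

A dataset is a finite multiset of records. A mechanism $M$ *has bound* $E$ if $(M(X+i),M(X))\preceq E$ for every dataset $X$ and added record $i$. Since all thresholds $x>0$ are compared, this controls both addition and removal.

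Fix a spend $C$ and a cap $B\succeq C$. An experiment $R$ is *feasible* if $C\otimes R\preceq B$. A feasible experiment issued as a budget is a *safe residual*. The *envelope* is

$$S=\bigvee\{R:C\otimes R\preceq B\}.$$

A universal residual exists exactly when $S$ is feasible.

A *task* specifies a family of distributions on a finite record set, and the acceptable answers for each. A mechanism *solves it with $n$ records and confidence $q$* if, for every distribution in the family and every $n'\ge n$, its answer on $\mathrm{Poisson}(n')$ independent records is acceptable with probability at least $q$. The task is to be solved by the new release alone.

The *overhead* $\operatorname{ov}(E)$ is the infimum of the $K\ge1$ with the following property. Whenever a mechanism with a feasible bound solves a task with $n$ records and confidence $q$, some mechanism with bound $E$ solves it with $Kn$ records and confidence $q$. We study

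$$K^\star(C,B)=\inf\{\operatorname{ov}(E):C\otimes E\preceq B\}.$$

### 3.1 Excess profiles, charges and thinning

Put $\sigma(u)=1$ for $u\ge0$ and $\sigma(u)=-1$ for $u<0$. The *excess profile* is

$$g_E(u)=\max_{0\le\varphi\le1}\sigma(u)\{P\varphi-(1+u)Q\varphi\},\qquad u\in\mathbb R.$$

It equals $h_E(1+u)-(-u)_+$ for $u>-1$ and vanishes for $u\le-1$. Thus it represents the order and suprema just as $h_E$ does. On each closed half-line from zero it is convex, 1-Lipschitz and nonincreasing in $|u|$. Its maximum $g_E(0)$ is total variation. Throughout, $[u,v]$ is the closed interval between $u$ and $v$, in either order.

Let $L_C=\log(dP/dQ)\in(-\infty,\infty]$ be the spend's privacy loss under $P$. For $x>0$, let $\nu_x$ be the subprobability law of $xe^{-L_C}-1$ on the event $L_C<\infty$. Conditioning on $L_C$ gives

$$h_{C\otimes R}(x)=\Pr(L_C=\infty)+\int h_R(1+u)\,\nu_x(du).$$

Subtracting the same identity for an uninformative request shows that

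$$R\text{ is feasible}\iff\int g_R\,d\nu_x\le b_x:=h_B(x)-h_C(x)\quad\text{for all }x>0.\tag{1}$$

We call the integral the *charge* of $R$ at $x$. For $B=B_{\varepsilon,\delta}$, only $x=e^{\pm\varepsilon}$ must be checked, and there $b_x=\delta\min(1,x)-g_C(x-1)$.

For $K\ge1$, the *thinning* of $E$ is $E^{(K)}=(Q+(P-Q)/K,\,Q)$. By definition,

$$g_{E^{(K)}}(u)=\frac{g_E(Ku)}{K}.\tag{2}$$

Suppose $M$ has bound $E$. Keeping each record independently with probability $1/K$ before running $M$ gives bound $E^{(K)}$ (Zhu et al., 2022). Indeed, this holds conditionally on which common records are kept, and profiles are jointly convex in the two laws.

Our constructions use two-output *tent requests*. For $z\ge-1$, $z\ne0$ and $0<2a\le\min(|z|,1)$, put $p=a/|z|$. Define $T(a,z)$ by $Q=(p,1-p)$, with likelihood ratio $1+z$ on the first output. On the half-line containing $z$, its excess profile is $a(1-u/z)_+$. On the other half-line it falls linearly from $a$ to zero at distance $a/(1-p)\le2a$. The area under it is $a|z|/(2(1-p))$.

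## 4 The Optimal Remaining Budget

The envelope admits every feasible request but may exceed the cap. Thinning lowers its charges at a known cost in data. No other repair has a smaller worst-case cost.

**Theorem 1 (Optimal residual).** *Let $C\preceq B$, with envelope $S$. In the model of Section 3, every experiment $E$ satisfies*

$$\operatorname{ov}(E)=\inf\{K\ge1:S^{(K)}\preceq E\}.$$

*Consequently*

$$K^\star(C,B)=\inf\Big\{K\ge1:\int g_S(Ku)\,\nu_x(du)\le Kb_x\ \text{ for all }x>0\Big\}.\tag{3}$$

*If $K^\star<\infty$, then $S^{(K^\star)}$ is safe and has overhead $K^\star$. A universal residual exists if and only if $K^\star=1$.*

*Moreover, let $1\le K<\operatorname{ov}(E)$ and $\xi>0$. There are a task and a size $n$ such that a feasible request achieves confidence $1-\xi$ with $n$ records, while no mechanism with bound $E$ achieves confidence above $K/\operatorname{ov}(E)+\xi$ with $Kn$ records.*

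The optimal residual does not depend on the task. An analyst uses it by running the original mechanism on a subsample. The envelope is determined by feasible two-output requests, because post-processing $R$ to the optimal test at $u$ preserves both feasibility and $g_R(u)$.

For the lower bound, we spread the sample over so many possible records, or *keys*, that a key rarely appears twice. More data then makes a key more likely to appear, while the evidence released about an appearance remains limited by $E$. A single profile violation thus becomes a gap in the expected score per key. A leave-one-out argument turns this into a gap in success probability (Appendix A.1).

The lower bound also applies to curators who never announce a residual. Suppose a rule admits a fixed family $\mathcal A$ of requests, and the analyst chooses among them after seeing the spend's output. The least experiment dominating all such interactions is $C\otimes\bigvee\mathcal A$ (Tran et al., 2026, Thm. 3.2). If the rule respects the cap, then $\bigvee\mathcal A$ is a safe residual. Every such rule therefore has overhead at least $K^\star(C,B)$.

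The task in Theorem 1 rewards a small advantage on each of many keys. Tasks with no small accuracy parameter show the same loss up to a constant. For even $D\ge40$, let records be uniform on an unknown $H\subset\{1,\dots,D\}$ with $D/3\le|H|\le2D/3$. The *present-key task* is to output an element of $H$, and the *absent-key task* is to output an element outside $H$. Write

$$\operatorname{adv}_E(p)=\max\{P\varphi-p:Q\varphi=p,\ 0\le\varphi\le1\}.$$

**Proposition 2.** *Put $\alpha=\operatorname{adv}_E(1/D)$ for the present-key task and $\alpha=\operatorname{adv}_E(1-1/D)$ for the absent-key task. Under bound $E$, the number of records needed for confidence $0.9$ lies between $1/(10\alpha)$ and $800/\alpha$.*

*Hence there is an absolute $c>0$ such that, whenever $1\le K<\operatorname{ov}(E)$, one of these tasks needs at least $cK$ times as many records under $E$ as under direct admission.*

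Appendix A.2 gives the proof.

## 5 Overhead Classification for Arbitrary Spends

Define $K^\star(C)=\sup_{B\succeq C}K^\star(C,B)$. To compute it, we ask how cheaply a request can obtain one unit of excess profile at $u$. Convexity forces the request to pay for a whole tent through that point. For $u>-1$, $u\ne0$, define the *unit charge*

$$\rho_x(u)=\inf_{z\ge-1,\ z/u>1}\ \int_{[0,z]}\frac{z-v}{z-u}\,\nu_x(dv).$$

Set $\rho_x(0)=\nu_x(\{0\})$, and $\rho_x(u)=\infty$ for $u\le-1$. This function depends only on the spend.

**Theorem 3 (All-cap overhead).** *For every experiment $C$ and every $1\le K<\infty$,*

$$K^\star(C)\le K\iff\int\frac{\nu_x(du)}{\rho_x(Ku)}\le K\quad\text{for all }x>0.\tag{4}$$

*In particular:*

1. *If $L_C$ has at most one finite value, then $K^\star(C)=1$. Otherwise $K^\star(C)\ge2$.*
2. *If $L_C$ has $m\ge1$ finite values, then $K^\star(C)\le m$. The supremum over such spends equals $m$.*
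3. *If the finite part of the law of $L_C$ is not purely atomic, then $K^\star(C)=\infty$.*

Part 1 recovers Theorem 1 of Anonymous (2026) and adds a gap: no spend has worst overhead strictly between one and two. Nontrivial randomized response has worst overhead exactly two. Part 3 covers Gaussian, Laplace and subsampled Gaussian spends. It concerns the supremum over caps, so their overhead at a particular cap can still be small.

Sufficiency in (4) comes from the inequality $g_S\le b_x/\rho_x$. For necessity, we use caps that impose only the constraint at $x$. As the remaining allowance tends to zero, tent requests make that inequality tight. Appendix A.3 gives both directions.

## 6 Sharp Logarithmic Bounds

The caps used for Theorem 3 leave almost nothing to spend. A very small amount of slack is enough to keep the overhead moderate.

**Theorem 4 (Universal bounds).**

1. *Let $0<\eta<1$. If $C\otimes B_{0,\eta}\preceq B$, then*
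$$K^\star(C,B)\le\log(1/\eta)+5.$$
*The supremum of $K^\star$ over these pairs is at least $\log(1/\eta)$.*
2. *For fixed $\varepsilon>0$ and $\delta\to0$,*
$$\sup_{C\preceq B_{\varepsilon,\delta/2}}K^\star(C,B_{\varepsilon,\delta})=(1+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)}.$$
*The same holds with the supremum restricted to pure $\varepsilon$-DP spends with finitely many outputs.*

The upper bound in part 1 needs no symmetry, moment or support condition. Its lower bound uses approximate-DP caps with large $\varepsilon$.

### 6.1 Charging one scale at a time

The envelope overspends because it combines requests that are large at different distances from zero. Thinning by $K$ lets one request pay for a whole interval $[r,Kr]$. By (3), it then suffices to cover the relevant range with about $K$ intervals.

**Lemma 5.** *Put $\tau=g_S(0)$. For all $x>0$, $K\ge1$ and $r\ne0$,*

$$\int_{[r,Kr]}g_S(Ku)\,\nu_x(du)\le b_x,\qquad\int(\tau-|u|)_+\,\nu_x(du)\le b_x.\tag{5}$$

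*If $B_{0,\eta}$ is feasible with $\eta>0$, then also*

$$\int_{u\ge0}g_S\,d\nu_x\le b_x\big(1+\log(\tau/\eta)\big).\tag{6}$$

*Proof.* For feasible $R$, monotonicity and (1) give $g_R(u)\nu_x([0,u])\le b_x$. The same therefore holds for $g_S$. Since $g_S(Ku)\le g_S(Kr)$ on $[r,Kr]$, the first bound follows. For the second, integrate $g_R(u)\ge(g_R(0)-|u|)_+$ and let $g_R(0)$ approach $\tau$.

The request $B_{0,\eta}$ has excess profile $\eta$ on $u\ge0$. Hence $\tau\ge\eta$ and $\nu_x\{u\ge0\}\le b_x/\eta$. The set $\{u\ge0:g_S(u)>y\}$ is an interval starting at zero, so its mass is at most $b_x/\max(y,\eta)$. Integrating over $0<y<\tau$ gives (6). □

For an $(\varepsilon,\delta)$ cap with $\varepsilon,\delta>0$ and an $(\varepsilon,\delta/2)$-DP spend, Appendix A.4 derives the following explicit guarantee. The residual $S^{(K)}$ is safe for every $K>1$ with

$$K\ge7+\frac{\log_+\!\big(2(e^\varepsilon-1)/\tau\big)}{\log K}.\tag{7}$$

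For these pairs, the overhead is large only if the total variation still affordable is tiny compared with $e^\varepsilon-1$.

### 6.2 A spend with many scales

For the lower bounds, we place privacy-loss values at geometrically separated distances below $\varepsilon$. Each distance supports a request that uses nearly all of $\delta$. A single residual must pay for these requests almost separately.

**Lemma 6.** *Let $\varepsilon,\delta>0$, let $m\ge2$ be an integer, and let $J,A>1$ satisfy*

$$1-1/J\ge e^{-\varepsilon/2},\qquad2\delta J^{m-1}\le\min\{1-e^{-\varepsilon/2},\,(e^\varepsilon-1)A^{2-m}\}.\tag{8}$$

*There is a pure $\varepsilon$-DP spend $C$ with exactly $m$ privacy-loss values such that*

$$\frac1{K^\star(C,B_{\varepsilon,\delta})}\le\frac1A+\frac1{1+(m-1)(1-1/J)}.\tag{9}$$

*Proof.* Put $x=e^\varepsilon$ and $F_0=0$. For $1\le j\le m$, set

$$F_j=J^{j-m},\qquad p_j=F_j-F_{j-1},\qquad u_j=\omega A^{j-m},$$

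where $\omega$ is chosen so that $\sum_jp_ju_j=x-1$. Since $\sum_jp_j=1$, we have $\omega\ge x-1$. Define $C$ by the probability vectors

$$P_j=p_j,\qquad Q_j=p_j(1+u_j)/x.$$

Its likelihood ratios are distinct and below $x$. The smallest is $P_m/Q_m\ge p_m\ge e^{-\varepsilon/2}$. Thus $C$ is pure $\varepsilon$-DP, $b_x=\delta$, and $\nu_x$ has mass $p_j$ at $u_j$.

Let $R_j=T(\delta/F_j,\,Au_j)$. By (8), this request exists and its likelihood ratios are at least $e^{-\varepsilon/2}$. The ratios of $C\otimes R_j$ are then at least $e^{-\varepsilon}$, so the constraint at $e^{-\varepsilon}$ holds. The excess profile of $R_j$ vanishes at $u_i$ for $i>j$, so its charge at $x$ is at most $(\delta/F_j)F_j=\delta$. Every $R_j$ is therefore feasible.

If $S^{(K)}$ is feasible, then

$$\delta\ge\frac1K\sum_jp_j\,g_{R_j}(Ku_j)\ge\delta\Big(\frac1K-\frac1A\Big)\sum_j\frac{p_j}{F_j}.$$

The last sum equals $1+(m-1)(1-1/J)$, and Theorem 1 gives (9). □

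## 7 Gaussian and Other Smooth Spends

Unbounded overhead also occurs for standard mechanisms under standard caps. Near exhaustion, its leading term depends on neither the spend nor $\varepsilon$. Call $C=(P,Q)$ *symmetric* if it is equivalent to $(Q,P)$.

**Theorem 7 (Smooth spends).** *Fix $\varepsilon>0$ and a symmetric spend $C$ whose privacy loss has a positive continuous density in a neighborhood of $\varepsilon$. Let $B=B_{\varepsilon,\,h_C(e^\varepsilon)+\eta}$. As $\eta\downarrow0$,*

$$K^\star(C,B)=(1+o(1))\sqrt{\tfrac12\log(1/\eta)}.$$

*Every safe residual $B_{\varepsilon',\delta'}$ has overhead $\Omega(\eta^{-1/4})$, with a constant depending only on $C$ and $\varepsilon$. Every Gaussian residual has infinite overhead.*

The hypothesis holds for every Gaussian spend $G_\mu$ with $\mu>0$.

For requests with small privacy losses, the charge is essentially a constant multiple of the variance of the likelihood ratio. A request may concentrate that variance at any scale between $\sqrt\eta$ and a small constant. The envelope consequently decays like $\eta/|u|$ and pays at logarithmically many scales. Thinning divides variance by $K^2$, which produces the square root.

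The optimal residual keeps this heavy tail. An $(\varepsilon',\delta')$ residual can cover the tail only through $\delta'$, which accounts for its polynomial overhead. Appendix A.5 gives the estimates.

## 8 Conclusion

In the one-release model studied here, the least overhead of a single remaining budget is given by (3), and a thinned envelope attains it whenever it is finite. The absence of a universal residual can cost an arbitrarily large factor in data, even on elementary tasks. The cost is nevertheless at most logarithmic in $1/\eta$ whenever a $(0,\eta)$-DP request still fits.

These are worst-case statements, and a particular task may lose nothing. The exact constants rely on add/remove adjacency and Poisson sample sizes. We have not determined the constants for replacement adjacency, or how the overhead accumulates when the residual is recomputed after each of many releases.

## A Complete Proofs

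### A.1 Proof of Theorem 1

Put $\kappa=\inf\{K\ge1:S^{(K)}\preceq E\}$.

**Upper bound.** Suppose $S^{(K)}\preceq E$, and let $M$ have a feasible bound $R$. Running $M$ on a $1/K$-subsample has bound $R^{(K)}\preceq S^{(K)}\preceq E$. Subsampling turns a $\mathrm{Poisson}(n')$ sample into a $\mathrm{Poisson}(n'/K)$ sample from the same distribution. Thus $\operatorname{ov}(E)\le\kappa$.

**A violated threshold.** Fix $1\le K<K'<\kappa$. By (2), some feasible $R=(P,Q)$ and some $u$ satisfy $g_R(K'u)/K'>g_E(u)$. Set

$$V=g_R(Ku)/K,\qquad v=g_E(u),\qquad\sigma=\sigma(u).$$

Since $g_R(Ku)\ge g_R(K'u)$, we have $V>0$ and $v/V<K/K'$. Take a test attaining $g_R(Ku)$, with acceptance probabilities $\beta$ under $P$ and $\alpha$ under $Q$. Then

$$\sigma(\beta-\alpha)=K(V+|u|\alpha)\in(0,1].\tag{A.1}$$

**The task.** Fix $0<\zeta<1$. Put $t=\zeta V/2$ and $z_0=(1-\zeta)tV$. Let $D\to\infty$ with these quantities fixed, and put $\gamma=D^{-1/4}$. Records are uniform on an unknown $H\subset\{1,\dots,D\}$ with $\big||H|/D-\tfrac12\big|\le\gamma$. An answer is a set $U$ of keys. It is acceptable if

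$$Z:=\frac1D\sum_{i=1}^DY_i\ge z_0,\qquad Y_i=2\sigma\,\mathbf 1_{i\in U}\big(\mathbf 1_{i\in H}-(1+tu)\mathbf 1_{i\notin H}\big).$$

Each $|Y_i|$ is at most $c_0=2(1+|u|)$. Set $n=(\tfrac12-\gamma)Dt/K$.

**A feasible request succeeds.** Include each key in $U$ independently, with probability $\beta$ if it appears in the dataset and $\alpha$ otherwise. Adding a record changes at most one coin from bias $\alpha$ to bias $\beta$. This mechanism therefore has bound $R$.

For a $\mathrm{Poisson}(n')$ sample with $n'\ge n$, the key counts are independent. Each key of $H$ appears with probability

$$r=1-e^{-n'/|H|}\ge t/K-t^2-o(1).$$

By (A.1),

$$\mathbb EZ=r\sigma(\beta-\alpha)-t|u|\alpha+O(\gamma)\ge tV-t^2-o(1)=z_0+t^2-o(1).$$

The variance is at most $c_0^2/D$. The success probability thus tends to one, uniformly in $H$ and $n'\ge n$.

**Every mechanism with bound $E$ is limited.** Suppose such a mechanism has confidence $q$ with $Kn$ records. Draw $H$ uniformly among all subsets, and give each of its keys an independent $\mathrm{Poisson}(t)$ count. With probability $1-o(1)$, the set $H$ is allowed by the task, and then $t|H|\ge Kn$. Hence $\Pr(Z\ge z_0)\ge q-o(1)$.

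Let $\chi(z)=\min(1,z_+/z_0)$ and $Z_i=Z-Y_i/D$. Since $z\chi(z)\ge0$ and $\chi$ is $1/z_0$-Lipschitz,

$$z_0\Pr(Z\ge z_0)\le\mathbb E[Z\chi(Z)]\le\frac1D\sum_i\mathbb E[Y_i\chi(Z_i)]+\frac{c_0^2}{Dz_0}.\tag{A.2}$$

Fix $i$, and condition on the membership and counts of all other keys. Then $\varphi(U)=\mathbf 1_{i\in U}\chi(Z_i)$ is a fixed test of the output. Let $P'$ and $Q'$ be the output laws with one and zero copies of $i$, so that $(P',Q')\preceq E$.

The event $i\in H$ has conditional probability $1/2$. The laws $\mathrm{Poisson}(t)$ and $\mathrm{Bernoulli}(t)$ differ by at most $t^2$ in total variation. The conditional expectation of $Y_i\chi(Z_i)$ is therefore at most

$$\sigma\{tP'\varphi+(1-t)Q'\varphi-(1+tu)Q'\varphi\}+t^2=t\sigma\{P'\varphi-(1+u)Q'\varphi\}+t^2\le tv+t^2.$$

Substitution in (A.2) gives

$$q\le\frac{v+t}{(1-\zeta)V}+o(1)\le\frac{K/K'+\zeta/2}{1-\zeta}+o(1).$$

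Choose $K'$ near $\kappa$, or large if $\kappa=\infty$. Then choose $\zeta$ small and $D$ large. This gives confidence at least $1-\xi$ for the feasible request and at most $K/\kappa+\xi$ under $E$. For small $\xi$ the first exceeds the second, so $\operatorname{ov}(E)=\kappa$.

**Optimization.** Some safe $E$ dominates $S^{(K)}$ if and only if $S^{(K)}$ is itself feasible. Together with (1) and (2), this proves (3). Each charge of $S^{(K)}$ is continuous and nonincreasing in $K$. Thus $S^{(K)}$ is feasible exactly when $K\ge K^\star$. This proves attainment, and $K^\star=1$ exactly when $S$ is feasible. □

### A.2 Proof of Proposition 2

Write $a=\operatorname{adv}_E$. We use standard properties of trade-off functions (Dong et al., 2022). The function $a$ is continuous, concave and nonnegative, and pointwise comparison of these functions is equivalent to $\preceq$. Also, $(\mathrm{Bernoulli}(q'),\mathrm{Bernoulli}(q))\preceq E$ exactly when

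$$q-a(1-q)\le q'\le q+a(q).\tag{A.3}$$

Both bounds are nondecreasing in $q$, and the region between them is convex.

Let $\bar a(q)$ be $a(q)$ for the present-key task and $a(1-q)$ for the absent-key task. Then $\bar a(1/D)=\alpha$. Concavity and nonnegativity give three bounds:

- $\bar a(q)\ge\alpha\min(Dq,1-q)$ for all $q$;
- $\bar a(q)\le\alpha Dq$ for $q\ge1/D$;
- $\bar a(q)\le2\alpha$ for $q\le2/D$.

**Upper bounds.** Assume $\alpha>0$. Mark each key independently with a probability $q_N$ depending on its count $N$. Output the smallest marked key, or key 1 if none is marked. This mechanism has bound $E$ if every step from $q_N$ to $q_{N+1}$ satisfies (A.3). With at least $800/\alpha$ records, each key of $H$ has a Poisson count of mean $t\ge800/(\alpha D)$.

For the present-key task, take

$$q_N=\min\Big\{\frac12,\ \frac1{20D}+\frac{N\alpha}{20}\Big\}.$$

The steps are allowed because $\bar a\ge\alpha/20$ on $[1/(20D),1/2]$. Using $\min(1/2,y)\ge(1-e^{-2y})/2$, each key of $H$ is marked with probability at least

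$$\tfrac12\big(1-\mathbb Ee^{-N\alpha/10}\big)\ge\tfrac12\big(1-e^{-t\alpha/20}\big)\ge\tfrac12\big(1-e^{-40/D}\big)\ge10/D.$$

Failure requires that some wrong key is marked or that no correct key is marked. Its probability is at most $1/20+e^{-10/3}<0.1$.

For the absent-key task, $\alpha\le1/D$. Take $q_N=(10/D)(1-\alpha D/20)^N$. The steps are allowed because $\bar a(q)\ge\alpha Dq/20$ for $q\le10/D$. Each key of $H$ is marked with probability at most $(10/D)e^{-40}$. The failure probability is at most $10e^{-40}+e^{-10/3}<0.1$.

**Lower bounds.** Suppose $n$ records suffice, and set $t=3n/D$. Choose a uniform set $H$ of size $D/2$ and a uniform key $i\notin H$. Give the keys of $H$ independent $\mathrm{Poisson}(t)$ counts. Let $q_N$ be the probability of outputting $i$ when $i$ has exactly $N$ copies. By convexity of the region (A.3), consecutive values satisfy it.

The case $N=0$ is an instance with support $H$. Taking $N\sim\mathrm{Poisson}(t)$ gives an instance with support $H\cup\{i\}$, in which $i$ is a uniform element of the support. Both instances have expected size at least $n$.

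For the present-key task, correctness gives $q_0\le0.2/D$ and $\mathbb Eq_N\ge0.9/(D/2+1)\ge1.7/D$. Induction using (A.3) gives $q_N\le(1+\alpha D)^N/D$. Hence $e^{3n\alpha}\ge1.7$.

For the absent-key task, correctness gives $q_0\ge1.8/D$ and $\mathbb Eq_N\le0.2/D$. Induction gives $q_N\ge1.8/D-2\alpha N$. Hence $6n\alpha\ge1.6$. In both cases $n\alpha\ge1/10$.

**Comparison with direct admission.** If $1\le K<\operatorname{ov}(E)$, Theorem 1 gives a feasible $R$ with $R^{(K)}\not\preceq E$. Thinning divides the advantage by $K$, so $\operatorname{adv}_R(p)>K\operatorname{adv}_E(p)$ for some $p\in(0,1)$.

If $p\le1/2$, choose an even $D\ge40$ with $1/D\le p\le20/D$. Concavity gives

$$\operatorname{adv}_R(1/D)\ge\operatorname{adv}_R(p)/20,\qquad\operatorname{adv}_E(1/D)\le2\operatorname{adv}_E(p).$$

The present-key bounds now give the claim with $c=1/(40\cdot8000)$. If $p>1/2$, apply the same argument to $1-p$ and the absent-key task. □

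### A.3 Proof of Theorem 3

The function $\rho_x$ is monotone on each side of zero, hence measurable. We need three elementary bounds:

$$\rho_x(u)\ge\nu_x([0,u]),\qquad\rho_x(u)\le2\nu_x([0,2u])\ \ (u\ge-\tfrac12),\qquad\rho_x(u)\le\nu_x\{v\ge0\}\ \ (u\ge0).\tag{A.4}$$

The first holds because the defining integrand is at least one on $[0,u]$. The others follow by taking $z=2u$ and $z\to\infty$. All three are immediate at $u=0$.

**Sufficiency in (4).** We claim that every request satisfies

$$g_R(u)\rho_x(u)\le\int g_R\,d\nu_x\qquad(u>-1).$$

This is clear if $u=0$ or $g_R(u)=0$. Otherwise, take a supporting line of $g_R$ at $u$ on the half-line containing $u$.

If that line reaches zero at $z$, then $z/u>1$. Also $z\ge-1$, because $g_R(-1)=0$. We have $g_R(v)\ge g_R(u)(z-v)/(z-u)$ on $[0,z]$, which gives the claim. If the line is horizontal, then $u>0$ and $g_R\ge g_R(u)$ on $v\ge0$. The last bound in (A.4) then gives the claim.

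For every cap it follows that $g_S\rho_x\le b_x$ on $(-1,\infty)$. If the integral in (4) is at most $K$, then $\rho_x(Ku)>0$ for $\nu_x$-almost every $u$, and

$$\int g_S(Ku)\,\nu_x(du)\le b_x\int\frac{\nu_x(du)}{\rho_x(Ku)}\le Kb_x.$$

Now apply (3).

**Necessity in (4).** Fix $x$. For $b>0$, define

$$B_b=\bigvee\Big\{C\otimes R:\int g_R\,d\nu_x\le b\Big\}.$$

This cap dominates $C$ and satisfies $h_{B_b}(x)\le h_C(x)+b$. Its feasible requests are therefore exactly those with charge at most $b$ at $x$. Let $S_b$ be its envelope.

For fixed $z$ and $a\downarrow0$,

$$\frac1a\int g_{T(a,z)}\,d\nu_x\longrightarrow I(z):=\int_{[0,z]}(1-v/z)\,\nu_x(dv),$$

because the opposite side contributes at most $\nu_x\{0<|v|\le2a\}$. For any $I'>I(z)$, the request $T(b/I',z)$ is thus feasible for all small $b$. Its excess profile at $u\in[0,z]$ is $b(1-u/z)/I'$. Optimizing over $I'$ and $z$ gives

$$\liminf_{b\downarrow0}\frac{g_{S_b}(u)}b\ge\frac1{\rho_x(u)}.$$

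At $u=0$ this uses $z\to0$, and for $u\le-1$ it is trivial. If $K^\star(C)\le K$, then $\int g_{S_b}(Ku)\,\nu_x(du)\le Kb$ for every $b$. Fatou's lemma gives (4).

For the three consequences, let $\lambda$ be the subprobability law of $e^{-L_C}$ on $(0,\infty)$.

**Part 3.** Put $F_w(r)=\lambda([w-r,w+r])$. The points $w$ at which $F_w(r)=O(r^2)$ as $r\downarrow0$ form a $\lambda$-null set. Indeed, fix an integer $j$ and consider the $w\le j$ with $F_w(r)\le jr^2$ for all $r\le1/j$. They are covered by $O(j/r)$ intervals of length $r$, each of mass at most $jr^2$. Let $r\downarrow0$ and take the union over $j$.

If $\lambda$ is not purely atomic, we can therefore choose a non-atom $w>0$ with $F_w(r)\ne O(r^2)$. In particular $F_w(r)>0$ for all $r>0$. Fix $K$. There are arbitrarily small $r$ with

$$F_w(2Kr)\le4K^2F_w(r),$$

since iterating the reverse inequality would give $F_w(r)=O(r^2)$. For $x=1/w$ and these small radii, (A.4) gives

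$$\int_{|u|\le r/w}\frac{\nu_x(du)}{\rho_x(Ku)}\ge\frac{F_w(r)}{2F_w(2Kr)}\ge\frac1{8K^2}.$$

The domains shrink to a $\nu_x$-null set, so the integrand is not integrable. Criterion (4) fails for every $K$.

**Part 2.** By (A.4), $\rho_x(Ku)\ge\nu_x(\{u\})$. Each atom thus contributes at most one to (4), giving $K^\star(C)\le m$. For sharpness when $m\ge2$, fix $\varepsilon$ in Lemma 6, take $J$ and $A$ large, and then take $\delta$ small enough for (8). The right side of (9) approaches $1/m$.

**Part 1.** With no finite value, the integral in (4) is zero. With one, part 2 applies. By part 3, it remains to treat a spend for which $\lambda$ has atoms $w_1<w_2$.

Fix $K<2$, put $x=1/w$, and let $w\downarrow w_1$. The half-line $u\ge0$ has positive $\nu_x$-mass, so it contributes at least one to (4), by the last bound in (A.4).

The atom $w_1$ corresponds to $u_1=w_1/w-1\uparrow0$. Taking $z=-\sqrt{|u_1|}$ gives

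$$\rho_x(Ku_1)\le\frac{\nu_x([z,0])}{1-K\sqrt{|u_1|}}\longrightarrow\lambda(\{w_1\}).$$

This atom contributes at least $1-o(1)$. The integral eventually exceeds $K$, so $K^\star(C)\ge2$. □

### A.4 Proof of Theorem 4

Put $\tau=g_S(0)$. We bound $\int g_S(Ku)\,\nu_x(du)$ by regions and apply (3). By the second inequality in (5), the core $|u|\le\tau/2$ always contributes at most $2b_x$.

**Upper bound in part 1.** Set $K=\log(1/\eta)+5$. By (6), the half-line $u\ge0$ contributes at most $b_x(1+\log(\tau/\eta))$. Since $K\ge e$, the range $[-1,-\tau/2]$ is covered by at most $1+\log(2/\tau)$ intervals of the form $[r,Kr]$. Each contributes at most $b_x$. Including the core, the total is at most

$$b_x\big(4+\log2+\log(1/\eta)\big)\le Kb_x.$$

**Lower bound in part 1.** The claim is trivial for $\eta\ge1/e$. Otherwise, apply Lemma 6 with $\delta=\eta$ and $J^{m-1}=1/(e\eta)$. Then $2\delta J^{m-1}=2/e<1$, so for any $m$ and $A$, condition (8) holds once $\varepsilon$ is large. The spend is pure $\varepsilon$-DP, so $B_{0,\eta}$ is feasible by basic composition. As $m\to\infty$,

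$$1+(m-1)(1-1/J)\longrightarrow1+\log\frac1{e\eta}=\log\frac1\eta.$$

Letting also $A\to\infty$ in (9) proves the claim.

**Upper bound in part 2.** Let $x\in\{e^\varepsilon,e^{-\varepsilon}\}$ and $d=\delta\min(1,x)$. The assumption on the spend gives $g_C(x-1)\le d/2\le b_x$. Besides the core, there are three regions.

First, let $\Gamma$ be the open half-line from zero that does not contain $x-1$. Applying the definition of $g_C$ to the event $\{L_C<\infty,\ xe^{-L_C}-1\in\Gamma\}$ gives

$$\int_\Gamma|u|\,\nu_x(du)\le g_C(x-1)\le b_x.$$

Since $g_S(Ku)\le\tau\le(\tau-|u|)_++|u|$, this region contributes at most $2b_x$, by (5).

Second, consider the points beyond $x-1$ on its own side of zero. Every feasible request is below the cap, so there $g_S(Ku)\le g_S(x-1)\le d\le2b_x$. This region contributes at most $2b_x$.

The remaining points lie on one side of zero and satisfy $\tau/2<|u|\le|x-1|\le e^\varepsilon-1$. They are covered by at most

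$$1+\frac{\log_+(2(e^\varepsilon-1)/\tau)}{\log K}$$

intervals $[r,Kr]$. Adding the four contributions proves (7).

Basic composition makes $B_{0,\delta/2}$ feasible, so $\tau\ge\delta/2$. Write $\ell=\log(1/\delta)$. For each fixed $\xi>0$, the choice $K=(1+\xi)\ell/\log\ell$ satisfies (7) for all small $\delta$, uniformly in the spend.

**Lower bound in part 2.** In Lemma 6, take

$$A=\ell,\qquad J=\log\ell,\qquad m=\lfloor\ell/\log(AJ)\rfloor.$$

Then $2\delta J^{m-1}A^{m-2}\le2/(JA^2)\to0$, so (8) holds for small $\delta$. We have $m\sim\ell/\log\ell$, $J\to\infty$ and $m/A\to0$. Inequality (9) gives $K^\star\ge(1-o(1))\ell/\log\ell$. □

### A.5 Proof of Theorem 7

Let $f$ be the privacy-loss density near $\varepsilon$. By symmetry, there is also a density near $-\varepsilon$, given by $f(-s)=e^{-s}f(s)$. For $x=e^{\pm\varepsilon}$, the measure $\nu_x$ therefore has a continuous density near zero, with value $f(\pm\varepsilon)$ at zero. The two allowances are $b_{e^\varepsilon}=\eta$ and $b_{e^{-\varepsilon}}=e^{-\varepsilon}\eta$.

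Dividing by $f(\pm\varepsilon)$ turns feasibility into

$$\int g_R\,d\bar\nu_\pm\le\beta:=\eta/f(\varepsilon),$$

where $\bar\nu_\pm$ are fixed finite measures with density one at zero. Fix $0<\xi<1/4$. Choose $0<r<1$ so that both densities lie in $[1-\xi,1+\xi]$ on $[-r,r]$.

**The envelope.** For feasible $R$ and $0<|u|\le r/2$, convexity gives

$$2|u|\,g_R(u)\le\int_{[0,2u]}g_R(v)\,dv\le\frac\beta{1-\xi}.$$

Conversely, let $\sqrt{\beta/\xi}\le|u|\le r/2$ and $a=(1-2\xi)\beta/|u|$. The tent $T(a,2u)$ exists, has $p\le\xi$, and has excess profile supported in $[-r,r]$. Its two normalized charges are at most

$$(1+\xi)\frac{a|u|}{1-p}\le\frac{(1+\xi)(1-2\xi)}{1-\xi}\,\beta\le\beta.$$

It is therefore feasible, and its excess profile at $u$ is $a/2$. We have shown

$$(1-2\xi)\frac\beta{2|u|}\le g_S(u)\le\frac1{1-\xi}\cdot\frac\beta{2|u|}\qquad\big(\sqrt{\beta/\xi}\le|u|\le r/2\big).\tag{A.5}$$

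The Lipschitz property now gives $g_S(0)=O_\xi(\sqrt\beta)$. Monotonicity gives $g_S(u)=O_\xi(\beta)$ for $|u|\ge r/2$. Constants in $O_\xi$ may also depend on $C$ and $\varepsilon$.

**The least overhead.** Integrating these estimates yields

$$\int_{-r/2}^{r/2}g_S(u)\,du=\beta\Big[\frac{1+O(\xi)}2\log\frac1\beta+O_\xi(1)\Big].$$

Split the charge of $S^{(K)}$ at $|u|=r/(2K)$ and use (2). Uniformly in $K\ge1$,

$$\int g_{S^{(K)}}\,d\bar\nu_\pm=\beta\Big[\frac{1+O(\xi)}{2K^2}\log\frac1\beta+O_\xi(1/K)\Big].$$

Take $K=c\sqrt{\tfrac12\log(1/\beta)}$ with fixed $c>0$. Choosing first $\xi$ and then $\beta$ small makes $S^{(K)}$ feasible if $c>1$ and infeasible if $c<1$. Since $\log(1/\beta)\sim\log(1/\eta)$, Theorem 1 gives the asymptotic formula.

**Approximate-DP residuals.** Fix $\xi=1/8$, and let $E=B_{\varepsilon',\delta'}$ be safe. Then $E\preceq S$, so

$$\delta'\le g_E(r/2)=O(\beta),\qquad\tanh(\varepsilon'/2)\le g_E(0)=O(\sqrt\beta).$$

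Hence there is a constant $c_1\ge\sqrt8$, depending only on $C$ and $\varepsilon$, such that $u_0=c_1\sqrt\beta\ge e^{\varepsilon'}-1$ for small $\beta$. At this point $g_E(u_0)=\delta'=O(\beta)$.

Suppose $S^{(K)}\preceq E$. If $Ku_0>r/2$, then $K=\Omega(\beta^{-1/2})$. Otherwise (A.5) gives

$$\frac{3\beta}{8K^2u_0}\le\frac{g_S(Ku_0)}K\le g_E(u_0)=O(\beta),$$

so $K=\Omega(\beta^{-1/4})$. Theorem 1 gives $\operatorname{ov}(E)=\Omega(\eta^{-1/4})$.

**Gaussian residuals.** Basic composition makes $B_{0,\eta}$ feasible. Thus $g_{S^{(K)}}(u)\ge\eta/K$ for every $u\ge0$, whereas $g_{G_\mu}(u)\to0$ as $u\to\infty$. No finite $K$ satisfies $S^{(K)}\preceq G_\mu$, so $\operatorname{ov}(G_\mu)=\infty$. □
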